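\documentclass[reqno]{amsart}
\usepackage{hyperref}

\def\R{{\mathbb{R}}}
\def\eps{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[A short proof of the multiobjective Pontryagin principle]{A short proof of the multiobjective Pontryagin principle of Hayek and Yilmaz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the Pontryagin principles of Hayek and Yilmaz for multiobjective Mayer and Bolza problems, under their assumptions. The state lies in a Banach space, the controls are piecewise continuous, and the finitely many terminal functions are Hadamard differentiable at the optimal endpoint. Among these functions, only the equality constraints must be continuous near that point. We invoke no multiplier rule, implicit function theorem or separation theorem. Approximate multipliers are given by an explicit vector of constraint violations, evaluated at a Brouwer fixed point in the cube of needle widths, and a single compactness argument makes them exact.
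\end{abstract}
\maketitle
\noindent
{\bf Mathematics Subject Classification 2020}: 49K15, 49K27, 90C29.

\section{Introduction}
This paper is concerned with necessary conditions of Pareto optimality for control problems with a Banach state space, piecewise continuous controls and finitely many terminal constraints. We reprove the main results of Hayek and Yilmaz \cite[Theorems 4.2 and 4.9]{HY}, the Pontryagin principles for the Mayer and Bolza problems. We keep their assumptions, recalled in Section 3, and obtain all their conclusions. Weak Pareto optimality suffices for the argument.

The proof in \cite{HY} is a reduction to the single-objective principle of Blot and Yilmaz \cite{BY1}, which builds on \cite{BY} and on Michel \cite{Mi}. In \cite{BY1}, ten lemmas, some of them relying on proofs in \cite{BY}, lead to the first-order expansion of needle variations. A multiplier rule from static optimization is then applied. At this level of smoothness such a rule is a theorem in its own right, resting on a fixed point argument; see Halkin \cite{Ha}, Blot \cite{Bl} and Yilmaz \cite{Y}.

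For continuously differentiable data in finite dimension, simple proofs were given by Korytowski \cite{Ko} and by Dmitruk and Osmolovskii \cite{DO}. They extend the endpoint map to negative needle widths and then quote the smooth multiplier rule, which does not apply under the present assumptions. The classical proof \cite{P} combines a separation theorem for a cone of variations with a topological covering argument. Further proofs can be found in Magaril-Il'yaev \cite{Ma} and Ioffe \cite{I}.

Our simplification is Lemma \ref{cube}. It produces approximate multipliers from a formula, in a few lines, and works directly on the cube of nonnegative widths. It replaces the reduction to one objective, the extension to negative widths, and the multiplier rule together with its proof. No cone is separated, and no distinction is made between regular and degenerate constraints. Its only tool is Brouwer's theorem, which the principle itself implies (Remark \ref{brouwer}). The analysis of the dynamics is also shortened. Each needle has its own time slot and the vector field is truncated, so that one Gronwall estimate gives both the required bounds and the continuity in the widths.

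The ingredients have well-known sources. Reading multipliers from normalized constraint violations is the idea of McShane's penalty proof \cite{Mc} of the smooth multiplier rule. We replace his minimization by a fixed point of a projected step, the usual device for solving variational inequalities \cite[Chapter I]{KS}. The use of Brouwer's theorem for constraints differentiable at only one point goes back at least to Halkin \cite{Ha}. The expansion in Lemma \ref{needles} is classical \cite{P, Mi}; its present generality, and the compactness argument that opens its proof, are from \cite{BY1}. The passage from finitely many needles to all of them is the finite intersection argument of Dubovitskii and Milyutin (see \cite{DO}), also used in \cite{Mi, BY}. We prove in full everything that we take from these works.

Section 2 fixes the notation and lists the textbook facts we use. Section 3 presents the problems and the assumptions. The two principles are stated in Section 4 and proved in Section 5.

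\section{Definitions and standard facts}
We use the notation of \cite{BY, HY}. Fix $T>0$. For a Hausdorff space $Y$, the set $NPC^0([0,T],Y)$ consists of the maps $[0,T]\to Y$ that have finitely many discontinuities, have one-sided limits everywhere, are right-continuous on $[0,T[$ and are left-continuous at $T$. For an open subset $G$ of a Banach space $Y$, the set $PC^1([0,T],G)$ consists of the maps $x:[0,T]\to G$ of the form
\[
x(t)=x(0)+\int_0^t\underline{d}x(s)\,ds,\qquad \underline{d}x\in NPC^0([0,T],Y).
\]
We write $\mathcal L(Y,Y)$ for the bounded linear operators on $Y$ and $Y^*$ for its dual. We also write $s^+=\max\{s,0\}$ and $\|a\|_1=\sum_j|a_j|$.

The symbols $D_G$, $D_H$, $D_F$ stand for the G\^ateaux, Hadamard and Fr\'echet differentials, which are bounded linear maps. An additional index $2$ indicates differentiation in the second variable. Hadamard differentiability of $\varphi$ at $\xi$ means that $\eps^{-1}(\varphi(\xi+\eps z)-\varphi(\xi))\to D_H\varphi(\xi)\cdot z$ as $\eps\to0+$, uniformly for $z$ in compact sets. A convergent sequence together with its limit is compact, so
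\begin{equation}\label{had}
\eps_\kappa\to0+,\quad z_\kappa\to z\quad\Longrightarrow\quad
\frac{\varphi(\xi+\eps_\kappa z_\kappa)-\varphi(\xi)}{\eps_\kappa}\to D_H\varphi(\xi)\cdot z .
\end{equation}

Besides the mean value inequality and dominated convergence, we use three theorems.
\begin{itemize}
\item {\it Cauchy--Lipschitz.} Let $Y$ be a Banach space, and let $\psi:[b,c]\times Y\to Y$ be continuous, and Lipschitz in the second variable uniformly in the first. Then each Cauchy problem for $x'=\psi(t,x)$ has a unique solution on $[b,c]$. We apply this successively on the pieces of a subdivision.
\item {\it Gronwall.} If $\delta$ is continuous, $c_1,c_2\ge0$, and $\delta(t)\le c_1+c_2\int_0^t\delta(s)\,ds$ on $[0,T]$, then $\delta(t)\le c_1e^{c_2t}$ on $[0,T]$.
\item {\it Brouwer.} Every continuous map of $[0,1]^n$ into itself has a fixed point.
\end{itemize}

\section{The multiobjective optimal control problems}
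Let $\Omega$ be an open subset of a real Banach space $E$, let $\xi_0\in\Omega$, and let $U$ be a Hausdorff space. (Openness is implicit in \cite{HY}, where differentials and the space $PC^1([0,T],\Omega)$ are defined only for open sets.) The data are maps
\[
f:[0,T]\times\Omega\times U\to E,\qquad f_i^0:[0,T]\times\Omega\times U\to\R,\qquad g_i^0,\,g^\alpha,\,h^\beta:\Omega\to\R,
\]
where $1\le i\le l$, $1\le\alpha\le m$ and $1\le\beta\le q$. A {\it process} is a pair $(x,u)$ in $PC^1([0,T],\Omega)\times NPC^0([0,T],U)$ such that
\[
x(0)=\xi_0,\qquad \underline{d}x(t)=f(t,x(t),u(t))\quad(0\le t\le T).
\]
It is {\it admissible} if $g^\alpha(x(T))\ge0$ and $h^\beta(x(T))=0$ for all $\alpha$ and $\beta$. The Bolza problem $(\mathcal B)$ is to maximize, over admissible processes, the $l$ criteria
\[
J_i(x,u)=g_i^0(x(T))+\int_0^Tf_i^0(t,x(t),u(t))\,dt .
\]
The Mayer problem $(\mathcal M)$ is the case where every $f_i^0$ vanishes.

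\begin{definition}
An admissible process $(x_0,u_0)$ is {\it weakly Pareto optimal} if no admissible process gives a strictly larger value to every $J_i$. It is {\it Pareto optimal} if no admissible process gives at least as large a value to every $J_i$ and a strictly larger value to one of them.
\end{definition}

Pareto optimality implies weak Pareto optimality. The assumptions of \cite{HY}, relative to an admissible process $(x_0,u_0)$, are the following.

\smallskip\noindent{\bf Vector field.}
\begin{itemize}
\item[(Av1)] The map $f$ is continuous and $D_{G,2}f$ exists everywhere. The differential $D_{F,2}f(t,x_0(t),\zeta)$ exists for all $(t,\zeta)\in[0,T]\times U$ and is norm-continuous in $(t,\zeta)$.
\item[(Av2)] $\|D_{G,2}f\|$ is bounded on $[0,T]\times K\times M$ whenever $K\subset\Omega$ and $M\subset U$ are compact.
\end{itemize}
{\bf Integrands.}
\begin{itemize}
\item[(Ai1)] Condition (Av1) holds with each $f_i^0$ in place of $f$.
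\item[(Ai2)] Condition (Av2) holds with each $f_i^0$ in place of $f$.
\end{itemize}
{\bf Terminal functions.}
\begin{itemize}
\item[(At1)] Each $g_i^0$ has a Hadamard differential at $x_0(T)$.
\item[(At2)] Each $g^\alpha$ has a Hadamard differential at $x_0(T)$.
\item[(At3)] Each $h^\beta$ has a Hadamard differential at $x_0(T)$ and is continuous near $x_0(T)$.
\end{itemize}

\section{Necessary conditions of Pareto optimality}
\subsection{The Mayer problem}
For $p\in E^*$, put $H_M(t,\xi,\zeta,p)=p\cdot f(t,\xi,\zeta)$.

\begin{theorem}\label{mayer}
Let $(x_0,u_0)$ be weakly Pareto optimal for $(\mathcal M)$, and assume {\rm (Av1), (Av2)} and {\rm (At1)--(At3)}. Then there are $\theta\in\R^l$, $\lambda\in\R^m$, $\mu\in\R^q$ and $p\in PC^1([0,T],E^*)$ with the following properties.
\begin{itemize}
\item[(NN)] $(\theta,\lambda,\mu)\neq0$.
\item[(Si)] $\theta_i\ge0$ and $\lambda_\alpha\ge0$ for all $i$ and $\alpha$.
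\item[(S$\ell$)] $\lambda_\alpha g^\alpha(x_0(T))=0$ for all $\alpha$.
\item[(TC)] $p(T)=\sum_i\theta_iD_Hg_i^0(x_0(T))+\sum_\alpha\lambda_\alpha D_Hg^\alpha(x_0(T))+\sum_\beta\mu_\beta D_Hh^\beta(x_0(T))$.
\item[(AE)] $\underline{d}p(t)=-D_{F,2}H_M(t,x_0(t),u_0(t),p(t))$ on $[0,T]$.
\item[(MP)] $H_M(t,x_0(t),\zeta,p(t))\le H_M(t,x_0(t),u_0(t),p(t))$ for all $t\in[0,T]$, $\zeta\in U$.
\item[(CH)] The function $\bar H(t)=H_M(t,x_0(t),u_0(t),p(t))$ is continuous on $[0,T]$.
\end{itemize}
\end{theorem}

\subsection{The Bolza problem}
For $p\in E^*$ and $\theta\in\R^l$, put
\[
H_B(t,\xi,\zeta,p,\theta)=\sum_{i=1}^l\theta_if_i^0(t,\xi,\zeta)+p\cdot f(t,\xi,\zeta).
\]

\begin{theorem}\label{bolza}
Let $(x_0,u_0)$ be weakly Pareto optimal for $(\mathcal B)$, and assume {\rm (Av1), (Av2), (Ai1), (Ai2)} and {\rm (At1)--(At3)}. Then there are $\theta\in\R^l$, $\lambda\in\R^m$, $\mu\in\R^q$ and $p\in PC^1([0,T],E^*)$ for which the seven conclusions of Theorem \ref{mayer} hold with $H_B(\cdot,\cdot,\cdot,\cdot,\theta)$ in place of $H_M$.
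\end{theorem}

\section{Proof of the necessary conditions}
\subsection{Proof of Theorem \ref{mayer}}
We begin with the finite-dimensional lemma that supplies the multipliers. Given integers $n\ge1$ and $1\le k\le N$, set
\[
Q=[0,1]^n,\qquad S=\{\nu\in\R^N:\ \|\nu\|_1=1,\ \nu_1,\dots,\nu_k\ge0\}.
\]

\begin{lemma}\label{cube}
Let $w_1,\dots,w_n\in\R^N$, let $L(a)=\sum_ja_jw_j$, and let $\eta>0$. Suppose that a map $F:Q\to\R^N$ satisfies:
\begin{itemize}
\item[(a)] $|F_i(a)-L_i(a)|<\eta$ for every coordinate $i$ and every $a\in Q$;
\item[(b)] $F_i$ is continuous for $i>k$;
\item[(c)] no $a\in Q$ has both $F_i(a)>0$ for all $i\le k$ and $F_i(a)=0$ for all $i>k$.
\end{itemize}
Then there is $\nu\in S$ such that $\nu\cdot w_j\le\eta$ for all $j$.
\end{lemma}

\begin{proof}
Define a continuous map $v:Q\to\R^N$ by
\[
v_i=(\eta-L_i)^+\quad(i\le k),\qquad v_i=-F_i\quad(i>k).
\]
It never vanishes: by (a), a zero of $v$ would be a point excluded by (c). Moreover $v_iL_i\le\eta|v_i|$ for every $i$. For $i\le k$ this holds because $v_i>0$ forces $L_i<\eta$, and for $i>k$ because $v_iL_i=v_i(L_i-F_i)-v_i^2$.

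By Brouwer's theorem there is $a\in Q$ with
\[
a_j=\min\{1,\,(a_j+v(a)\cdot w_j)^+\}\qquad(1\le j\le n).
\]
Thus $a_j=1$ if $v(a)\cdot w_j>0$, and $a_j=0$ if $v(a)\cdot w_j<0$. Hence
\[
\sum_j(v(a)\cdot w_j)^+=\sum_ja_j\,v(a)\cdot w_j=v(a)\cdot L(a)\le\eta\|v(a)\|_1 .
\]
Take $\nu=v(a)/\|v(a)\|_1$.
\end{proof}

We turn to the dynamics. By (Av1), the map $A(t)=D_{F,2}f(t,x_0(t),u_0(t))$ lies in $NPC^0([0,T],\mathcal L(E,E))$. Let $R\in PC^1([0,T],\mathcal L(E,E))$ solve $\underline{d}R=-RA$ with $R(T)=\mathrm{id}_E$, and put
\[
y(t,\zeta)=R(t)\big[f(t,x_0(t),\zeta)-f(t,x_0(t),u_0(t))\big].
\]

\begin{lemma}\label{needles}
Assume {\rm (Av1)} and {\rm (Av2)}, and let $(t_j,\zeta_j)\in[0,T[\,\times U$ for $1\le j\le n$. For all small $\eps>0$ there are processes $(x_{\eps,a},u_{\eps,a})$, $a\in Q$, such that $a\mapsto x_{\eps,a}(T)$ is continuous and
\begin{equation}\label{exp}
x_{\eps,a}(T)=x_0(T)+\eps\sum_ja_j\,y(t_j,\zeta_j)+o(\eps)\quad\text{uniformly in }a\in Q.
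\end{equation}
\end{lemma}

\begin{proof}
{\it Truncation.} Let $M$ consist of the $\zeta_j$ and of all values and one-sided limits of $u_0$. It is compact, being a finite union of continuous images of compact intervals. There are $r,C>0$ such that
\[
\xi\in\Omega\quad\text{and}\quad\|f(t,\xi,\zeta)\|+\|D_{G,2}f(t,\xi,\zeta)\|\le C
\]
whenever $t\in[0,T]$, $\|\xi-x_0(t)\|\le r$ and $\zeta\in M$. Indeed, the inclusion holds for small $r$ because $x_0([0,T])$ is compact. If the bound failed for every $r$, the sum would be unbounded on $[0,T]\times\{\xi_\kappa:\kappa\ge1\}\times M$ for some points $\xi_\kappa\in\Omega$ whose distance to $x_0([0,T])$ tends to $0$. But $x_0([0,T])\cup\{\xi_\kappa:\kappa\ge1\}$ is compact, so this contradicts (Av2) or the continuity of $f$.

Let $\rho(z)=rz/\max\{r,\|z\|\}$ be the radial retraction of $E$ onto the ball of radius $r$; it is $2$-Lipschitz. The field
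\[
\tilde f(t,\xi,\zeta)=f\big(t,\,x_0(t)+\rho(\xi-x_0(t)),\,\zeta\big)
\]
is continuous and bounded by $C$ on $[0,T]\times E\times M$. By the mean value inequality it is $2C$-Lipschitz in $\xi$.

\smallskip
{\it Needles.} For small $\eps$ and all $a\in Q$, the intervals
\[
I_j=[\,t_j+j\eps,\ t_j+(j+a_j)\eps\,[
\]
lie in $[0,T[$ and are disjoint, even if some $t_j$ coincide. Let $u_{\eps,a}\in NPC^0([0,T],M)$ equal $\zeta_j$ on $I_j$ and $u_0$ elsewhere. Let $x_{\eps,a}\in PC^1([0,T],E)$ solve $\underline{d}x=\tilde f(t,x,u_{\eps,a})$ with $x(0)=\xi_0$. By uniqueness, $x_{\eps,0}=x_0$. The controls $u_{\eps,a}$ and $u_{\eps,b}$ agree outside intervals of total length $\eps\|a-b\|_1$. So $\delta(t)=\|x_{\eps,a}(t)-x_{\eps,b}(t)\|$ satisfies $\delta(t)\le2C\eps\|a-b\|_1+2C\int_0^t\delta(s)\,ds$, and Gronwall's lemma gives
\begin{equation}\label{lip}
\|x_{\eps,a}-x_{\eps,b}\|_\infty\le C'\eps\|a-b\|_1,\qquad C'=2Ce^{2CT}.
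\end{equation}
This proves the continuity in $a$. With $b=0$ it gives $\|x_{\eps,a}-x_0\|_\infty\le nC'\eps\le r$ for small $\eps$. Hence $\tilde f=f$ along $x_{\eps,a}$, and $(x_{\eps,a},u_{\eps,a})$ is a process.

\smallskip
{\it Expansion.} Write $x=x_{\eps,a}$ and $z=x-x_0$. Integrating $\underline{d}(Rz)=R(\underline{d}z-Az)$ yields
\begin{align*}
z(T)={}&\sum_j\int_{I_j}R(t)\big[f(t,x(t),\zeta_j)-f(t,x(t),u_0(t))\big]\,dt\\
&+\int_0^TR(t)\big[f(t,x(t),u_0(t))-f(t,x_0(t),u_0(t))-A(t)z(t)\big]\,dt .
\end{align*}
Let $(\eps,a)$ run through any sequence with $\eps\to0$, and recall that $\|z\|_\infty\le nC'\eps$. Since $R$, $f$, $x_0$ are continuous and $u_0$ is right-continuous, the integrand on $I_j$ tends uniformly to $y(t_j,\zeta_j)$. Its integral is therefore $\eps a_jy(t_j,\zeta_j)+o(\eps)$. The bracket in the last integral has norm at most $2CnC'\eps$, and it is $o(\eps)$ for each $t$ by the definition of $A(t)$. By dominated convergence that integral is $o(\eps)$. As the sequence was arbitrary, \eqref{exp} follows.
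\end{proof}

We now prove the theorem. Let $\varphi_1,\dots,\varphi_k$ list the $g_i^0$ and those $g^\alpha$ that vanish at $x_0(T)$. Let $\varphi_{k+1},\dots,\varphi_N$ list the $h^\beta$. Put
\[
w(t,\zeta)=\big(D_H\varphi_i(x_0(T))\cdot y(t,\zeta)\big)_{1\le i\le N}.
\]
Fix $\eta>0$ and finitely many pairs $(t_j,\zeta_j)\in[0,T[\,\times U$, and apply Lemma \ref{needles}. For any $\varphi$ that is Hadamard differentiable at $x_0(T)$,
\begin{equation}\label{comp}
\frac{\varphi(x_{\eps,a}(T))-\varphi(x_0(T))}{\eps}=\sum_ja_j\,D_H\varphi(x_0(T))\cdot y(t_j,\zeta_j)+o(1)
\end{equation}
uniformly in $a\in Q$. Indeed, since $Q$ is compact, it suffices to check this along sequences where $\eps\to0$ and $a$ converges, and there it follows from \eqref{exp} and \eqref{had}.

Fix a small $\eps$, put $w_j=w(t_j,\zeta_j)$, and let $F_i(a)$ be the left side of \eqref{comp} for $\varphi=\varphi_i$. Condition (a) of Lemma \ref{cube} holds by \eqref{comp}, and (b) holds by (At3) and Lemma \ref{needles}. By \eqref{comp} again, each $g^\alpha$ that is positive at $x_0(T)$ is positive at $x_{\eps,a}(T)$ for all $a\in Q$. A point $a$ violating (c) would therefore give an admissible process that strictly improves every criterion. So (c) holds, and some $\nu\in S$ satisfies $\nu\cdot w(t_j,\zeta_j)\le\eta$ for all $j$.

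This shows that the closed sets
\[
\{\nu\in S:\ \nu\cdot w(t,\zeta)\le\eta\},\qquad t\in[0,T[,\quad\zeta\in U,\quad\eta>0,
\]
have the finite intersection property. Since $S$ is compact, they have a common point $\nu$. Thus $\nu\cdot w(t,\zeta)\le0$ for all $t<T$ and $\zeta\in U$, and also for $t=T$ by the left-continuity of $u_0$ at $T$.

Let $\theta_i,\lambda_\alpha,\mu_\beta$ be the corresponding coordinates of $\nu$, with $\lambda_\alpha=0$ when $g^\alpha(x_0(T))>0$, and define $p\in PC^1([0,T],E^*)$ by
\[
p(t)=\sum_{i=1}^N\nu_i\,D_H\varphi_i(x_0(T))\circ R(t).
\]
Conditions (NN), (Si), (S$\ell$) and (TC) hold by construction, and the equation $\underline{d}p(t)=-p(t)\circ A(t)$ is (AE). The function $H(t,\zeta)=H_M(t,x_0(t),\zeta,p(t))$ satisfies $H(t,\zeta)-\bar H(t)=\nu\cdot w(t,\zeta)\le0$, which is (MP). Finally, $H$ is continuous, so $\bar H$ is right-continuous, and for $0<t\le T$ two uses of (MP) give
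\[
\bar H(t-)=H(t,u_0(t-))\le\bar H(t)=\lim_{s\to t-}H(s,u_0(t))\le\bar H(t-).
\]
This proves (CH).\qed

\subsection{Proof of Theorem \ref{bolza}}
As in \cite{BY, HY}, we add the integrals to the state. Consider the Mayer problem on $\R^l\times\Omega$ with state $(\sigma,\xi)$, initial state $(0,\xi_0)$, vector field $(f_1^0,\dots,f_l^0,f)(t,\xi,\zeta)$, criteria $\sigma_i+g_i^0(\xi)$ and constraint functions $g^\alpha(\xi)$, $h^\beta(\xi)$. Its admissible processes correspond bijectively to those of $(\mathcal B)$ through $\sigma_i(t)=\int_0^tf_i^0(s,x(s),u(s))\,ds$, and the criteria take the same values. The process corresponding to $(x_0,u_0)$ is thus weakly Pareto optimal, and the assumptions of Theorem \ref{mayer} hold component by component.

That theorem gives $(\theta,\lambda,\mu)$ and an adjoint function $(\pi,p)$ with values in $\R^l\times E^*$. The Hamiltonian of the enlarged problem is $H_B(t,\xi,\zeta,p,\pi)$, which does not depend on $\sigma$. The $\R^l$-components of (AE) and (TC) therefore read $\underline{d}\pi=0$ and $\pi(T)=\theta$. Hence $\pi\equiv\theta$, and the remaining conclusions are those asserted.\qed

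\begin{remark}\label{brouwer}
Theorem \ref{mayer} implies that no Euclidean ball retracts onto its boundary, an equivalent form of Brouwer's theorem. So our one topological tool is no stronger than the result requires.

Suppose that $\gamma$ retracts the closed unit ball of $\R^q$ onto the unit sphere, and extend $\gamma$ by the identity outside the ball. On $\R\times\R^q$ put $h(s,z)=s^2\gamma(z/s^2)$ for $s\ne0$, and $h(0,z)=z$. Then $\|h(s,z)-z\|\le2s^2$. Thus $h$ is continuous and has the Fr\'echet differential $(s,z)\mapsto z$ at the origin, which is its only zero. Take $E=\Omega=U=\R\times\R^q$, $f(t,\xi,\zeta)=\zeta$, $\xi_0=0$, $l=m=1$, $g_1^0(s,z)=s$ and $g^1\equiv1$, and let the $h^\beta$ be the coordinates of $h$. Every admissible process ends at the origin, so the zero process is Pareto optimal, and all the assumptions hold. Now (MP) forces $p=0$, (TC) gives $\theta=0$ and $\mu=0$, and (S$\ell$) gives $\lambda=0$. This contradicts (NN).
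\end{remark}

\end{document}
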